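# Optimal finite termination of proximal methods for nonsmooth variational inequalities with and without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many exact proximal steps a deterministic method needs, in the worst case, to find a solution of a nonsmooth variational inequality in an infinite-dimensional Hilbert space. We assume that the proximal subproblems are solvable, that the solution set is nonempty, closed and convex, and that the bifunction is linearly conditioned with modulus $\alpha$. For monotone bifunctions, the last assumption follows from weak sharpness. Let the step sizes be at most $\gamma$, and let the initial distance to the solution set be at most $\rho\alpha\gamma$. We compute the optimal number of steps for every $\rho$. It equals $\lceil\rho\rceil$ without monotonicity, $\rho/\sqrt2+\frac18\ln\rho+O(1)$ for pseudomonotone bifunctions, and $\rho/2+\frac7{24}\ln\rho+O(1)$ for monotone bifunctions. When a subproblem has several solutions, any of them may be returned. The leading terms are attained by methods that use neither $\alpha$ nor $\rho$.

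**Keywords:** Nonsmooth variational inequalities, Weak sharpness, Linear conditioning, Pseudomonotone bifunctions, Proximal point method, Oracle complexity.

**MSC:** 49J40, 65K15, 90C33, 47J20, 90C60

## 1. Introduction

A sharp growth condition can force an iterative method to reach a solution after finitely many steps. Ferris [8] proved this for the proximal point method in convex minimization, and Burke and Ferris [6] developed the underlying theory of weak sharp minima. Related results are available for variational inequalities [1, 12, 13], nonsmooth variational inequalities [2, 16] and Nash games [19]. For equilibrium problems, the corresponding growth condition is Moudafi's linear conditioning [14]. Its relation to weak sharpness is studied in [17].

Our starting point is Theorem 4.2 of Nguyen, Ansari and Qin [16]. Suppose that the bifunction is monotone, the solution set is weakly sharp with modulus $\alpha$, the step size is $\gamma$, and the initial distance to the solution set is at most $\rho\alpha\gamma$. Their theorem bounds the number of proximal point iterations by $\rho^2+2$. (The square on the distance is missing in their formula (4.7), but it is present in the proof.) Quadratic bounds also appear in [1, 19].

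A better count follows from acceleration. In the monotone case, Kim's method [11] has residual at most $\rho\alpha\gamma/K$ after $K$ steps, and a residual below $\alpha\gamma$ certifies a solution. Thus $\lfloor\rho\rfloor+1$ steps suffice. Park and Ryu [18] proved that this residual estimate is optimal for general monotone operators; see also [10]. Their result does not determine the cost of exact termination on weakly sharp problems, and it does not address nonmonotone ones.

We determine this cost exactly, under the hypotheses of [16] and under two weaker sets of hypotheses. Consider linearly conditioned problems with a nonempty closed convex solution set and solvable proximal subproblems. In infinite dimension, the least worst-case number of exact steps, over all deterministic methods with step sizes at most $\gamma$, is given by an explicit scalar recursion. It satisfies

$$
K(\rho)=\begin{cases}
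\lceil\rho\rceil & \text{without monotonicity},\\
\rho/\sqrt2+\frac18\ln\rho+O(1) & \text{for pseudomonotone bifunctions},\\
\rho/2+\frac7{24}\ln\rho+O(1) & \text{for monotone bifunctions}.
\end{cases}
$$

This is our main result, Theorem 5.2. In the first two cases a subproblem may have several solutions, and the method must succeed whichever one it receives. The classical proximal point method is optimal in the first class. In the second, the constant relaxation factor $1+1/\sqrt2$ is asymptotically optimal. In the third, the count obtained from optimal residual acceleration is asymptotically halved.

Several tools come from earlier work. Relaxed proximal steps are classical [7], and the benefit of relaxation factors near two is known for ergodic gaps [9] and for convex minimization [20]. Our optimal method shrinks a ball, in the spirit of geometric descent [5]. The lower bounds use the resisting oracle technique of [15]. The new ingredients are sharp one-step estimates for arbitrary convex solution sets, and a recursive construction of solution sets that shows these estimates cannot be improved over many steps.

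Section 2 specifies the problems and the methods. Section 3 analyzes a single proximal step. The upper bounds are proved in Section 4 and the matching lower bounds in Section 5.

## 2. Formulations and preliminaries

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C$, we write $P_C$, $T_C$ and $N_C$ for its projection, tangent cone and normal cone. We put $a_+=\max\{a,0\}$.

Let $X\subset H$ be nonempty, closed and convex, and let $h:X\times H\to\mathbb R$ satisfy $h(x;0)=0$. The nonsmooth variational inequality asks for $x^*\in X$ with
$$
h(x^*;z-x^*)\ge0\quad\text{for all }z\in X. \tag{2.1}
$$
Its solution set is denoted by $X^*$. A *proximal step* of size $\eta>0$ at $y\in H$ returns an element of
$$
Q_\eta(y)=\{x\in X:\ h(x;z-x)\ge\eta^{-1}\langle y-x,z-x\rangle\ \text{ for all }z\in X\}. \tag{2.2}
$$

As in [16], we assume throughout that $X^*$ is nonempty, closed and convex, and that all the sets $Q_\eta(y)$ are nonempty. Write $P=P_{X^*}$ and $\delta(x)=\operatorname{dist}(x,X^*)$. Outside $X^*$, the function $\delta$ is continuously differentiable with gradient $\mathbf n(x)=(x-Px)/\delta(x)$.

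**Definition 2.1.** The bifunction $h$ is

(a) *monotone* if $h(x;z-x)+h(z;x-z)\le0$ for all $x,z\in X$;

(b) *pseudomonotone* if $h(z;x-z)\ge0$ implies $h(x;z-x)\le0$ for all $x,z\in X$;

(c) *linearly conditioned* with modulus $\alpha>0$ if
$$
-h(x;Px-x)\ge\alpha\delta(x)\quad\text{for all }x\in X. \tag{2.3}
$$

The set $X^*$ is *weakly sharp* with modulus $\alpha$ if $h(z;d)\ge\alpha\|d\|$ for all $z\in X^*$ and $d\in T_X(z)\cap N_{X^*}(z)$.

Fix $\alpha>0$. Let $\mathcal L$ be the class of problems satisfying (2.3), and let $\mathcal P$ and $\mathcal M$ be its pseudomonotone and monotone subclasses. Thus $\mathcal M\subset\mathcal P\subset\mathcal L$.

**Remark 2.1.** If $h$ is monotone and $X^*$ is weakly sharp with modulus $\alpha$, then
$$-h(x;Px-x)\ge h(Px;x-Px)\ge\alpha\delta(x);$$
see [16, Proposition 3.4]. So $\mathcal M$ contains every problem covered by [16, Theorem 4.2].

Without monotonicity, weak sharpness alone gives no iteration bound for the proximal point method. For $X=[0,\infty)$ and $h(x;d)=\max\{1-x/\varepsilon,\varepsilon\}d$ with small $\varepsilon>0$, the bifunction is pseudomonotone and $X^*=\{0\}$ has modulus $1$. Yet unit proximal steps started at $1$ can advance by only $\varepsilon$ until they are within $2\varepsilon$ of the solution.

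**Definition 2.2.** Let $x_0\in H$ and $\gamma,\rho>0$. A *$K$-step method* knows $X,x_0,\alpha,\gamma,\rho$. For $n=1,\dots,K$ it chooses $y_n\in H$ and $\eta_n\in(0,\gamma]$, and receives a point $x_n\in Q_{\eta_n}(y_n)$. It then outputs $\hat x\in H$. Its choices are arbitrary deterministic functions of the earlier answers.

The method *solves a class $\mathcal F$ at radius $\rho$* if $\hat x\in X^*$ for every problem in $\mathcal F$ with $\delta(x_0)\le\rho\alpha\gamma$ and every admissible sequence of answers.

Replacing $X$ by $(X-x_0)/(\alpha\gamma)$ and $h$ by $h(x_0+\alpha\gamma x;\alpha\gamma d)/(\alpha^2\gamma)$ gives the normalization
$$
\alpha=\gamma=1,\qquad x_0=0. \tag{2.4}
$$

We use the following standard facts [3, Chapters 20 and 21]. The surjectivity in (b) is Minty's theorem applied to $L^{-1/2}AL^{-1/2}$.

**Lemma 2.1.** (a) *Every nonempty monotone set $G\subset H\times H$ has a maximal monotone extension whose domain lies in the closed convex hull of the domain of $G$.*

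(b) *A maximal monotone operator $A$ has closed convex values, and $A+L$ is surjective for every bounded, self-adjoint, strongly positive linear operator $L$.*

(c) *A maximal monotone operator with bounded range has domain $H$.*

## 3. Estimates for one proximal step

The first estimate is well known in convex minimization; see [4, Section 5.1]. Its proof needs no monotonicity.

**Proposition 3.1.** *For a problem in $\mathcal L$ and $x\in Q_\eta(y)$,*
$$
\langle y-x,x-Px\rangle\ge\alpha\eta\,\delta(x),\qquad \delta(x)\le(\delta(y)-\alpha\eta)_+. \tag{3.1}
$$

*Proof.* For the first inequality, take $z=Px$ in (2.2) and use (2.3). If $x\notin X^*$, then $\langle\mathbf n(x),x-z\rangle\ge\delta(x)$ for every $z\in X^*$. Hence
$$
\delta(y)\ge\langle\mathbf n(x),y-Py\rangle\ge\langle\mathbf n(x),y-x\rangle+\delta(x)\ge\alpha\eta+\delta(x). \tag{3.2}
$$
This proves the second inequality. □

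For the rest of this section we assume (2.4). Given $x\in Q_1(y)$, put
$$v=y-x,\qquad s=\|v\|,\qquad t=\delta(x).$$
By (3.1), $t>0$ implies $s\ge1$. Comparing $x-\mu v$ with $Px$ also gives
$$
\delta(x-\mu v)^2\le t^2-2\mu t+\mu^2s^2\quad\text{for all }\mu\ge0. \tag{3.3}
$$

### 3.1. Estimates under pseudomonotonicity

If $h$ is pseudomonotone, then $h(x;z-x)\le0$ for all $z\in X^*$. Therefore
$$
\langle v,x-z\rangle\ge0\quad(z\in X^*),\qquad s^2+t^2\le\delta(y)^2. \tag{3.4}
$$
For $1\le s\le R$, define
$$
\tau_{\mathcal P}(R,s)=\begin{cases}R-1,&s^2\le R,\\ \sqrt{(R^2-s^2)(1-s^{-2})},&s^2\ge R.\end{cases}
$$

**Proposition 3.2.** *For a problem in $\mathcal P$, if $\delta(y)\le R$ and $t>0$, then $1\le s<R$ and $t\le\tau_{\mathcal P}(R,s)$.*

*Proof.* The bounds on $s$ follow from (3.1) and (3.4). Put $e=v/s$ and $c=\langle\mathbf n(x),e\rangle\ge1/s$. By (3.2), $t\le R-cs\le R-1$. It remains to consider $s^2\ge R$. Set $B=\sqrt{R^2-s^2}$.

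If $c\ge s/R$, then
$$t\le R-s^2/R=B\sqrt{1-s^2/R^2}\le B\sqrt{1-s^{-2}}.$$

Suppose that $c<s/R$. Write $x-Py=ae+w$ with $w\perp e$, and let $b=\|w\|$. Then $a\ge0$ by (3.4), and $(s+a)^2+b^2\le R^2$. The Cauchy–Schwarz inequality gives $s(s+a)+Bb\le R^2$, that is, $sa+Bb\le B^2$. Since $c/\sqrt{1-c^2}\le s/B$,
$$
t\le\langle\mathbf n(x),x-Py\rangle\le ca+\sqrt{1-c^2}\,b\le\sqrt{1-c^2}\,\frac{sa+Bb}{B}\le B\sqrt{1-s^{-2}}.
$$
□

### 3.2. Estimates under monotonicity

The next lemma is an analogue of the dual description of weak sharp minima in [6].

**Lemma 3.1.** *For a problem in $\mathcal M$,*
$$
\langle v-u,x-z\rangle\ge0\quad\text{whenever }z\in X^*,\ u\in N_{X^*}(z),\ \|u\|\le1. \tag{3.5}
$$

*Proof.* Take $x'\in Q_1(z+u)$. Since $\delta(z+u)\le1$, (3.1) gives $x'\in X^*$. By (3.4), $z+u-x'\in N_{X^*}(x')$, so $x'=P(z+u)=z$. Thus $h(z;x-z)\ge\langle u,x-z\rangle$. Add $h(x;z-x)\ge\langle v,z-x\rangle$ and use monotonicity. □

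We apply (3.5) at the projection of every point of the segment $[x,y]$. For $1\le s\le R$, define
$$
\tau_{\mathcal M}(R,s)=(R-s)^{(1+1/s)/2}(R+s)^{(1-1/s)/2}.
$$

**Proposition 3.3.** *For a problem in $\mathcal M$, if $\delta(y)\le R$ and $t>0$, then $1\le s<R$ and $t\le\tau_{\mathcal M}(R,s)$.*

*Proof.* The bounds on $s$ hold by Proposition 3.2. Put $e=v/s$ and $g(\xi)=\delta(x+\xi e)$ for $0\le\xi\le s$. The first inequality in (3.4) gives $g(\xi)^2\ge t^2+\xi^2$. Hence $g>\xi$, and $g'=\langle u,e\rangle$ with $u=\mathbf n(x+\xi e)$.

For $z=P(x+\xi e)$ we have $x-z=gu-\xi e$. So (3.5) reads
$$
0\le\langle se-u,gu-\xi e\rangle=(sg+\xi)g'-(s\xi+g).
$$
Consequently,
$$
\frac{d}{d\xi}\big[(s+1)\ln(g-\xi)+(s-1)\ln(g+\xi)\big]=\frac{2[(sg+\xi)g'-(s\xi+g)]}{g^2-\xi^2}\ge0.
$$
Comparing $\xi=0$ and $\xi=s$ yields $t^{2s}\le(R-s)^{s+1}(R+s)^{s-1}$. □

**Proposition 3.4.** *For a problem in $\mathcal M$ and $0\le\mu\le1$,*
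$$
\delta(x-\mu v)\le\max\{\mu\delta(y),\ \delta(y)-1-\mu\}.
$$

*Proof.* Let $R=\delta(y)$. If $R=0$, then $v=0$ by (3.4). Otherwise put $u=\mathbf n(y)$ and $b=\min\{R,1\}$. Inequality (3.5) at $z=Py$ gives $\langle v-bu,Ru-v\rangle\ge0$. Equivalently, $\|v-\frac{R+b}2u\|\le\frac{R-b}2$. With $\lambda=1+\mu$, it follows that
$$
\|x-\mu v-Py\|=\|Ru-\lambda v\|\le\Big|R-\lambda\frac{R+b}2\Big|+\lambda\frac{R-b}2=\max\{R-\lambda b,\mu R\}.
$$
This gives the claim both for $b=1$ and for $b=R$. □

### 3.3. The critical radii

For $R\ge1$, put
$$
\varphi_{\mathcal L}(R)=R-1,\qquad
\varphi_{\mathcal F}(R)=\max_{1\le s\le R}\tau_{\mathcal F}(R,s)\sqrt{1-s^{-2}}\quad(\mathcal F=\mathcal P,\mathcal M). \tag{3.6}
$$
Let $\beta_{\mathcal L}=1$, $\beta_{\mathcal P}=\sqrt2$ and $\beta_{\mathcal M}=2$.

**Lemma 3.2.** (a) *Each $\varphi_{\mathcal F}$ is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$, and $R-\beta_{\mathcal F}\le\varphi_{\mathcal F}(R)\le R-1$.*

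(b) *If $m\ge1$ solves $m(m+1)=2R^2$, then the maximum defining $\varphi_{\mathcal P}(R)$ is attained at $s^2=m\ge R$, and $\varphi_{\mathcal P}(R)^2=(m-1)^3/(2m)$.*

(c) *As $R\to\infty$,*
$$
\varphi_{\mathcal P}(R)=R-\sqrt2+\frac1{4R}+O(R^{-2}),\qquad \varphi_{\mathcal M}(R)=R-2+\frac7{6R}+O(R^{-3/2}).
$$

(d) *If $\mathcal F\in\{\mathcal P,\mathcal M\}$ and $\varphi_{\mathcal F}(R)\ge1$, then $s\mapsto s\tau_{\mathcal F}(R,s)$ is nondecreasing on $[1,\sqrt2]$.*

*Proof.* The claims for $\mathcal L$ are immediate.

For $\mathcal P$, the expression in (3.6) increases on $[1,\sqrt R]$ and equals $(1-s^{-2})\sqrt{R^2-s^2}$ on $[\sqrt R,R]$. Differentiation gives the condition $s^4+s^2=2R^2$, whose root $s^2=m$ lies in $[R,R^2]$. This proves (b). Now
$$
\sqrt2R=m(1+1/m)^{1/2}=m+\frac12-\frac1{8m}+O(m^{-2}),
$$
$$
\sqrt2\varphi_{\mathcal P}(R)=m(1-1/m)^{3/2}=m-\frac32+\frac3{8m}+O(m^{-2}).
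$$
Both quantities are continuous and strictly increasing in $m$. The first is at most $m+\frac12$, and the second is at least $m-\frac32$. Moreover, $\tau_{\mathcal P}\le R-1$, because
$$
(R^2-s^2)(1-s^{-2})=(R-1)^2-(s-R/s)^2. \tag{3.7}
$$
This gives (a) and (c). In (d) we have $R\ge2$, so $\tau_{\mathcal P}(R,\cdot)$ is constant on $[1,\sqrt2]$.

For $\mathcal M$, the function $\tau_{\mathcal M}$ is continuous and strictly increasing in $R$. For $R>1$ the maximum in (3.6) is positive and is attained in $(1,R)$. Thus $\varphi_{\mathcal M}$ is continuous and strictly increasing, with $\varphi_{\mathcal M}(1)=0$. For $s<R$, write
$$
\tau_{\mathcal M}(R,s)=\sqrt{R^2-s^2}\,e^{-L(s)},\qquad L(s)=\sum_{j\ge0}\frac{s^{2j}}{(2j+1)R^{2j+1}}.
$$
We have $L(s)\ge1/R$ and $L(\sqrt R)\le1/(R-1)$. By (3.7),
$$
R-2\le(R-1)e^{-L(\sqrt R)}\le\varphi_{\mathcal M}(R)\le(R-1)e^{-1/R}, \tag{3.8}
$$
which completes (a).

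Since $L(\sqrt R)=1/R+O(R^{-2})$, (3.7) and (3.8) show that every maximizer satisfies $(s-R/s)^2=O(1)$. Hence $s=\sqrt R+O(1)$. Both $L(s)$ and $L(\sqrt R)$ are therefore $\frac1R+\frac1{3R^2}+O(R^{-5/2})$. As $\varphi_{\mathcal M}(R)$ lies between $(R-1)e^{-L(\sqrt R)}$ and $(R-1)e^{-L(s)}$, (c) follows.

Finally, (3.8) gives $\varphi_{\mathcal M}(9/4)<1$. For $R\ge9/4$ and $s^2\le2$,
$$
-s\,\partial_s\ln\tau_{\mathcal M}=\frac{s^2}{R^2-s^2}+sL'(s)\le\Big(1+\frac1R\Big)\frac{s^2}{R^2-s^2}\le\frac{416}{441}<1.
$$
This proves (d). □

**Definition 3.1.** The *critical radii* of a class $\mathcal F$ are
$$
R_0^{\mathcal F}=0,\qquad R_K^{\mathcal F}=\varphi_{\mathcal F}^{-1}(R_{K-1}^{\mathcal F})\quad(K\ge1).
$$
In particular, $R_1^{\mathcal F}=1$ and $R_K^{\mathcal F}\ge R_K^{\mathcal L}=K$. We omit $\mathcal F$ when the class is fixed.

## 4. Finite termination of proximal methods

We begin with the inexact proximal point method
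$$
x_n\in Q_{\gamma_n}(x_{n-1}-e_n),\qquad n\ge1, \tag{4.1}
$$
where $\gamma_n>0$ and $e_n\in H$.

**Theorem 4.1.** *Consider a problem in $\mathcal L$ and a sequence generated by (4.1).*

(a) *If $\|e_i\|\le\alpha\gamma_i$ for all $i$, then $x_n\in X^*$ whenever $\sum_{i=1}^n(\alpha\gamma_i-\|e_i\|)\ge\delta(x_0)$.*

(b) *If $\sum_n\gamma_n=\infty$ and $\limsup_n\|e_n\|/\gamma_n<\alpha$, then $x_n\in X^*$ for all large $n$.*

*Proof.* By (3.1), $\delta(x_n)\le(\delta(x_{n-1})+\|e_n\|-\alpha\gamma_n)_+$. Induction gives (a). Applying (a) to a tail of the sequence gives (b). □

**Remark 4.1.** Part (b) contains [16, Theorem 4.1]. It requires neither monotonicity, nor $x_{n+1}-x_n\to0$, nor $e_n\to0$. By part (a), the exact method with step $\gamma$ solves $\mathcal L$ at radius $\rho$ in $\lceil\rho\rceil$ steps.

For $\mathcal P$ and $\mathcal M$ we use the extrapolated method
$$
y_1=x_0,\qquad x_n\in Q_\gamma(y_n),\qquad y_{n+1}=x_n+\mu_n(x_n-y_n). \tag{4.2}
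$$
Given the class and a horizon $K$, put $s_n=\|x_n-y_n\|/(\alpha\gamma)$ and, for $n<K$,
$$
\mu_n=\begin{cases}\dfrac{\tau(R_{K-n+1},s_n)}{\max\{s_n^2,2\}},&1\le s_n<R_{K-n+1},\\[2mm]0,&\text{otherwise}.\end{cases} \tag{4.3}
$$

**Theorem 4.2.** *Let $\mathcal F\in\{\mathcal P,\mathcal M\}$ and $K\ge1$. For every problem in $\mathcal F$ with $\delta(x_0)\le\alpha\gamma R_K^{\mathcal F}$, the method (4.2)–(4.3) gives $x_K\in X^*$.*

*Proof.* Assume (2.4). We prove by induction that $\delta(y_n)\le R_{K-n+1}$. This holds for $n=1$. Suppose that it holds for some $n<K$. Put $R=R_{K-n+1}$ and $s=s_n$, and note that $\varphi(R)=R_{K-n}\ge1$.

If $s\notin[1,R)$, then $y_{n+1}=x_n\in X^*$ by Proposition 3.2. Otherwise, Proposition 3.2 or 3.3 gives $0\le\delta(x_n)\le\bar t:=\tau(R,s)$. Since $\bar t\ge2\mu_n$, the right side of (3.3) is maximized over $[0,\bar t]$ at $\bar t$. Hence
$$
\delta(y_{n+1})\le\begin{cases}\bar t\sqrt{1-s^{-2}},&s^2\ge2,\\ s\bar t/2,&s^2<2.\end{cases}
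$$
The first expression is at most $\varphi(R)$ by definition. By Lemma 3.2(d), the second is at most $\tau(R,\sqrt2)/\sqrt2\le\varphi(R)$.

Thus $\delta(y_K)\le R_1=1$, and (3.1) gives $x_K\in X^*$. □

The rule (4.3) uses the modulus and the horizon. The next theorem shows that neither is needed to obtain the same leading terms.

**Theorem 4.3.** *Let $\delta(x_0)\le\rho\alpha\gamma$ with $\rho\ge1$, and consider (4.2).*

(a) *For a problem in $\mathcal P$ and $\mu_n=1/\sqrt2$, we have $x_n\in X^*$ for all $n\ge(\rho+3\ln\rho)/\sqrt2+29$.*

(b) *For a problem in $\mathcal M$ and $\mu_n=1-n^{-1/2}$, we have $x_n\in X^*$ for all $n\ge1+(\sqrt{\rho/2}+1+\ln\rho)^2$.*

*Proof.* Assume (2.4) and put $d_n=\delta(y_n)$. By (3.1), it suffices to prove that $d_n\le1$ for the stated $n$.

(a) Write $R=d_n$, $s=s_n$ and $t=\delta(x_n)$. By (3.1), (3.3) and (3.4),
$$
d_{n+1}^2\le F:=t^2-\sqrt2\,t+s^2/2\le\tfrac12\big(R^2+(R-1)_+^2\big).
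$$
So $(d_n)$ is nonincreasing, and $d_{n+1}\le d_n-\frac14$ whenever $d_n\ge1$.

We claim that $F\le(R-\sqrt2)^2+3$ for $R\ge8$. At $t=0$ this follows from $F\le R^2/2$. Since $F$ is convex in $t$, it remains to treat $t=\tau_{\mathcal P}(R,s)$. We may assume that $s^2\ge R$, because $\tau_{\mathcal P}$ is constant for smaller $s$. With $\theta=s^2/R$,
$$t^2=R^2+1-R(\theta+1/\theta),\qquad t\ge t^2/R\ge R-\theta-1/\theta.$$
Using $\theta/2+1/\theta\ge\sqrt2$, we obtain
$$
F\le R^2+1-\sqrt2R-(R-2\sqrt2)(\theta/2+1/\theta)\le(R-\sqrt2)^2+3.
$$

Thus $d_{n+1}\le d_n-\sqrt2+3/d_n\le d_n-1$ whenever $d_n\ge8$. Let $J$ be the number of such indices. The corresponding $d_n$ lie in $[8,\rho]$ and differ by at least $1$, so
$$\sqrt2J\le\rho+3\sum_{n\le J}d_n^{-1}\le\rho+3\ln\rho.$$
Finally, $d_{J+1}<8$ implies $d_{J+29}\le1$.

(b) By Proposition 3.4, each index satisfies
$$d_{n+1}\le d_n-2+n^{-1/2}\qquad\text{or}\qquad d_{n+1}\le(1-n^{-1/2})d_n.$$
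Suppose that $d_{J+1}>1$ with $J\ge1$. Let $J_1$ of the indices $n\le J$ satisfy the first inequality, and put $J_2=J-J_1$. Then $2J_1\le\rho+2\sqrt J$ and $1<\rho e^{-J_2/\sqrt J}$. Hence $J<\rho/2+\sqrt J(1+\ln\rho)$, which implies $\sqrt J<\sqrt{\rho/2}+1+\ln\rho$. □

## 5. Optimality of the termination bounds

We work under (2.4). We first answer the queries of a given method while postponing the choice of the problem. We then construct a bifunction that agrees with all the answers.

### 5.1. A resisting oracle

For a closed convex set $C$, put
$$
\mathcal N(C)=\{(z,u):\ z\in C,\ u\in N_C(z),\ \|u\|\le1\}.
$$
This set is monotone. Below, a Euclidean space $E$ is identified with $E\times\{0\}\subset E\times\mathbb R$.

**Definition 5.1.** A *state of height* $R>0$ consists of a finite-dimensional Euclidean space $E$, a finite list of pairs $(x_i,v_i)\in E\times E$, and a nonempty closed convex set $C\subset E\times[R,\infty)$. The state has

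- *type $\mathcal L$* if $C$ is compact, the $x_i$ are distinct, and $\langle v_i,x_i-P_Cx_i\rangle\ge\operatorname{dist}(x_i,C)$ for all $i$;
- *type $\mathcal P$* if it has type $\mathcal L$ and $\langle v_i,x_i-z\rangle>0$ for all $i$ and all $z\in C\cup\{x_j:j>i\}$;
- *type $\mathcal M$* if $C+(\{0\}\times\mathbb R_+)=C$ and the union of $\mathcal N(C)$ with the listed pairs is monotone.

The pairs record the answers, and $C$ is a provisional solution set. Enlarging $E$ preserves each type. For type $\mathcal M$, note that the additional components of a normal vector are orthogonal to all the differences $x_i-z$.

Each answer splits the last coordinate into two, by the following operation.

**Lemma 5.1.** *Let $C\subset E\times[R,\infty)$ and $D\subset\mathbb R\times[r,\infty)$ be nonempty, closed and convex, where $R,r>0$ and $\operatorname{dist}(0,D)\le R$. Put*
$$
C'=\{(z,\kappa\zeta/R):\ (z,\kappa)\in C,\ \zeta\in D\}\subset(E\times\mathbb R)\times[r,\infty). \tag{5.1}
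$$
*Then $C'$ is closed and convex, and $\operatorname{dist}(0,C')\le\operatorname{dist}(0,C)$. If $(u,\nu)\in E\times\mathbb R^2$ is normal to $C'$ at $(z,\kappa\zeta/R)$ and $w=\langle\nu,\zeta\rangle/R$, then*
$$
\nu\in N_D(\zeta),\qquad(u,w)\in N_C(z,\kappa),\qquad w\ge-\|\nu\|. \tag{5.2}
$$

*Proof.* A convex combination of $\kappa_1\zeta_1$ and $\kappa_2\zeta_2$ equals the same combination of $\kappa_1,\kappa_2$ times a point of $D$. So $C'$ is convex. Along a convergent sequence in $C'$, the factors $\kappa$ are bounded because $r>0$, and the factors $\zeta$ are bounded because $\kappa\ge R$. Passing to a subsequence proves closedness.

Choose $\zeta_0\in D$ with $\|\zeta_0\|\le R$. Taking $\zeta=\zeta_0$ gives the distance inequality. Varying $\zeta$ and $(z,\kappa)$ separately gives the two inclusions in (5.2). Finally, $\langle\nu,\zeta\rangle\ge\langle\nu,\zeta_0\rangle\ge-R\|\nu\|$. □

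For types $\mathcal L$ and $\mathcal P$, the set $D$ will be a segment. For type $\mathcal M$ we need a curved set, which comes from the equality case of Proposition 3.3.

**Lemma 5.2.** *Let $R>1$, and let $s\in(1,R)$ attain the maximum defining $\varphi_{\mathcal M}(R)$. There is a closed convex set $D\subset[s,\infty)\times[\varphi_{\mathcal M}(R),\infty)$ such that $D+(\{0\}\times\mathbb R_+)=D$, $\operatorname{dist}(0,D)\le R$, and*
$$
\langle\nu,(s,0)-\zeta\rangle\le s(a-s)\quad\text{for all }(\zeta,\nu)\in\mathcal N(D),\ \zeta=(a,b). \tag{5.3}
$$

*Proof.* Put $k=1/s$ and $t=\tau_{\mathcal M}(R,s)$. For $k\le c<1$, define
$$
q(c)=t\Big(\frac{1+c}{1+k}\Big)^{\frac{1+k}2}\Big(\frac{1-c}{1-k}\Big)^{\frac{1-k}2},\qquad
a(c)=s+kq(c),\qquad b(c)=\frac{(1-kc)q(c)}{\sqrt{1-c^2}}.
$$
Differentiation gives
$$
q'=\frac{k-c}{1-c^2}\,q,\qquad b'=-\frac c{\sqrt{1-c^2}}\,a'.
$$
As $c$ increases, $a$ decreases from $s+kt$ to $s$, and $b$ increases from $t\sqrt{1-k^2}=\varphi_{\mathcal M}(R)$ to $+\infty$. The slope $db/da=-c/\sqrt{1-c^2}$ increases with $a$. So the curve is the graph of a closed convex function with domain $(s,s+kt]$. Let $D$ be its epigraph.

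For $c_1=(s^2+R)/(s(R+1))$ we have
$$
\frac{1\pm c_1}{1\pm k}=\frac{R\pm s}{R+1},\qquad q(c_1)=\frac{R^2-s^2}{R+1},\qquad1-kc_1=\frac{R(1-k^2)}{R+1}.
$$
Hence $k<c_1<1$ and $(a(c_1),b(c_1))=R\big(c_1,\sqrt{1-c_1^2}\big)$. This point has norm $R$.

It remains to check (5.3). At a curve point with $c>k$, we have $\nu=-\|\nu\|(c,\sqrt{1-c^2})$, and the left side equals $\|\nu\|q\le q=s(a-s)$. At the corner $c=k$, it is at most $\|(s,0)-\zeta\|=t=s(a-s)$. On the vertical ray above the corner, $\nu$ is a nonnegative multiple of $(1,0)$, so the left side is nonpositive. At interior points, $\nu=0$. □

**Proposition 5.1.** *Consider a state of type $\mathcal F$ and height $R>1$. Let $y\in E$, $0<\eta\le1$ and $0<r<\varphi_{\mathcal F}(R)$. There are $x\in E'=E\times\mathbb R$ and a set $C'$ with $\operatorname{dist}(0,C')\le\operatorname{dist}(0,C)$ such that $E'$, $C'$ and the list extended by $(x,v)$, $v=(y-x)/\eta$, form a state of type $\mathcal F$ and height $r$.*

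*Proof.* **Types $\mathcal L$ and $\mathcal P$.** For $\sigma>1$, put
$$k=1/\sigma,\qquad\omega=(k,\sqrt{1-k^2}),\qquad\omega^\perp=(\sqrt{1-k^2},-k).$$
We choose $\sigma$ and a point $\zeta_0\in\mathbb R^2$ of norm $R$ so that, with $t=\langle\zeta_0,\omega\rangle-1$,
$$
0\le\langle\zeta_0,\omega^\perp\rangle<\sqrt{\sigma^2-1},\qquad t\sqrt{1-k^2}>r. \tag{5.4}
$$

For type $\mathcal L$, take $\zeta_0=R\omega$ and $\sigma$ large.

For type $\mathcal P$, take $\sigma=\sqrt m$, with $m$ as in Lemma 3.2(b), and $\zeta_0=(s,\sqrt{R^2-s^2})$ with $s$ slightly larger than $\sigma$. Then (5.4) holds by continuity, since at $s=\sigma$
$$
\langle\zeta_0,\omega^\perp\rangle=(1-1/\sqrt2)\sqrt{m-1},\qquad t\sqrt{1-k^2}=\varphi_{\mathcal P}(R).
$$

Put $\zeta_1=(\sigma,0)+t\omega$ and $D=[\zeta_0,\zeta_1]$. By (5.4), $\zeta_1-\zeta_0$ is a positive multiple of $\omega^\perp$, $D\subset\mathbb R\times[r,\infty)$, and $P_D(0)=\zeta_0$. Define the compact set $C'$ by (5.1).

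For an old point $x_i$, if $P_Cx_i=(z,\kappa)$, then $P_{C'}x_i=(z,\kappa\zeta_0/R)$, at the same distance from $x_i$. Also, $C$ and $C'$ have the same image $Z$ under projection onto $E$. Thus all the old inequalities persist.

Let $\xi$ minimize
$$
\frac{\|\xi-y\|^2}{2\eta}+\operatorname{dist}((\xi,\sigma,0),C')\quad\text{over }Z,
$$
and put $x=(\xi,\sigma)$. This point is not in $E$, so it differs from the old ones. Write $P_{C'}x=(z,\kappa\zeta/R)$ and $d=\operatorname{dist}(x,C')>0$. The unit normal $(x-P_{C'}x)/d$ has components
$$
u=(\xi-z)/d,\qquad\nu=((\sigma,0)-\kappa\zeta/R)/d.
$$
The optimality condition for $\xi$ gives $v=(u+g,-\sigma/\eta)$ for some $g\in N_Z(\xi)$.

We have $\langle\nu,\omega^\perp\rangle\le0$. If $\zeta\ne\zeta_1$, this follows from $\nu\in N_D(\zeta)$. If $\zeta=\zeta_1$, then $d\langle\nu,\omega^\perp\rangle=(1-\kappa/R)\sqrt{\sigma^2-1}\le0$. Since $\nu_2<0$, we obtain $\sqrt{1-k^2}\,\nu_1\le k\nu_2<0$, and hence $-\nu_1\ge k\|\nu\|$. Also $\langle g,u\rangle\ge0$, because $z\in Z$. Therefore
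$$
\frac{\langle v,x-P_{C'}x\rangle}d=\|u\|^2+\langle g,u\rangle-\frac{\sigma\nu_1}\eta\ge\|u\|^2+\|\nu\|\ge1.
$$
So the new state has type $\mathcal L$.

For type $\mathcal P$, the old pairs satisfy $\langle v_i,x_i-x\rangle=\langle v_i,x_i-\xi\rangle>0$, since $\xi\in Z$. Now let $p'=(z',\kappa'\zeta'/R)\in C'$, with $\zeta'=(a',b')$. The coordinates of $\nu$ are negative and those of $\zeta$ are positive. Thus the number $w$ in (5.2) lies in $[-1,0]$, and
$$
\langle u,\xi-z'\rangle\ge\langle u,z-z'\rangle\ge(\kappa'-\kappa)w\ge-(\kappa'-R).
$$
Since $\langle g,\xi-z'\rangle\ge0$, $a'\ge s>\sigma$ and $\sigma^2\ge R$,
$$
\langle v,x-p'\rangle\ge-(\kappa'-R)+\frac\sigma\eta\Big(\frac{\kappa'a'}R-\sigma\Big)>\Big(\frac{\sigma^2}R-1\Big)(\kappa'-R)\ge0.
$$
So the new state has type $\mathcal P$.

**Type $\mathcal M$.** Take $s$ and $D$ from Lemma 5.2, and define $C'$ by (5.1). This set is closed under increasing the last coordinate, because $D$ is.

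Consider any element $((z,\kappa\zeta/R),(u,\nu))$ of $\mathcal N(C')$, with $\zeta=(a,b)$. Since $C$ is closed under increasing the last coordinate, (5.2) gives $-\|\nu\|\le w\le0$. Thus $((z,\kappa),(u,w))\in\mathcal N(C)$. Both elements have the same monotonicity product with an old pair, namely
$$\langle v_i-u,x_i-z\rangle+\kappa w\ge0.$$
So the old pairs are compatible with $\mathcal N(C')$.

By Lemma 2.1(a), the old pairs and $\mathcal N(C)$ lie in the graph of a maximal monotone operator $T$ on $E\times\mathbb R$ whose domain is contained in $E\times\mathbb R_+$. By Lemma 2.1(b), there are $\xi\in E$ and $p\ge0$ such that
$$
(g,q):=\Big(\frac{y-\xi}\eta,\ -\frac{s^2p}{\eta R^2}\Big)\in T(\xi,p).
$$
Put $\sigma=sp/R$ and $x=(\xi,\sigma)$. Then $v=(g,-\sigma/\eta)$ and $pq=-\sigma^2/\eta$. By the monotonicity of $T$,
$$\langle v-v_i,x-x_i\rangle=\langle g-v_i,\xi-x_i\rangle+pq\ge0.$$

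For the element of $\mathcal N(C')$ considered above, expansion gives
$$
\begin{aligned}
\big\langle(v,0)-(u,\nu),\,(x,0)-(z,\kappa\zeta/R)\big\rangle
={}&\langle g-u,\xi-z\rangle+(q-w)(p-\kappa)\\
&+\sigma\Big[\frac\kappa{\eta R}(a-s)-\frac1s\langle\nu,(s,0)-\zeta\rangle\Big].
\end{aligned}
$$
The first line on the right is nonnegative by the monotonicity of $T$. The second is nonnegative by (5.3), since $\sigma\ge0$, $a\ge s$ and $\kappa\ge R\ge\eta R$. So the new state has type $\mathcal M$. □

### 5.2. The exact number of steps

**Theorem 5.1.** *Let $\mathcal F\in\{\mathcal L,\mathcal P,\mathcal M\}$, $\rho>R_K^{\mathcal F}$ and $\dim H\ge2K+2$. Then no deterministic $K$-step method solves $\mathcal F$ at radius $\rho$. This remains true for the subclass in which $X=H$, each $h(x;\cdot)$ is continuous and sublinear, and $X^*$ is weakly sharp with modulus $\alpha$.*

*Proof.* Start with $E=\{0\}$ and the empty list. Take $C=\{(0,\rho)\}$ for types $\mathcal L$ and $\mathcal P$, and $C=\{0\}\times[\rho,\infty)$ for type $\mathcal M$.

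At each query, enlarge $E\subset H$ to contain the query point and apply Proposition 5.1. Identify the new coordinate of $E'$ with a unit vector of $H$ orthogonal to $E$. Since $R>R_j$ implies $\varphi(R)>R_{j-1}$, we can keep the height above $R_{K-n}$ after $n$ answers.

After $K$ answers, enlarge $E$ to contain the output $\hat x$. Identify the last coordinate of $E\times\mathbb R$ with one more orthogonal unit vector. At most $2K+2$ dimensions have been used. Now $C\subset H$ satisfies $\operatorname{dist}(0,C)\le\rho$. It contains neither $\hat x$ nor any $x_i$, because the height is positive.

It remains to construct a problem of the stated kind such that $X^*=C$ and $h(x_i;\cdot)\ge\langle v_i,\cdot\rangle$ for all $i$. The last inequality says that $x_i\in Q_{\eta_i}(y_i)$. Below, $\delta$, $P$ and $\mathbf n$ refer to $C$.

*The class $\mathcal M$.* The listed pairs and $\mathcal N(C)$, now formed in $H$, make up a monotone set with bounded range. Apply Lemma 2.1(a) to its inverse, and then Lemma 2.1(c). This gives a maximal monotone extension $A$ with bounded range and domain $H$. Put
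$$h(x;d)=\sup_{v\in Ax}\langle v,d\rangle.$$
Then $h$ is monotone, and it is continuous and sublinear in $d$. By Lemma 2.1(b), $X^*=A^{-1}(0)$ and $Q_\eta=(I+\eta A)^{-1}$ has nonempty values.

Clearly $C\subset X^*$. If $0\in Ax$ and $x\notin C$, then monotonicity against $(Px,\mathbf n(x))$ gives $-\delta(x)\ge0$, which is impossible. Hence $X^*=C$. Since the graph of $A$ contains $\mathcal N(C)$, this set is weakly sharp with modulus $1$. Remark 2.1 gives (2.3).

For the other two classes, choose small disjoint balls $B_i$ centered at the $x_i$ and missing $C$. Let $\chi_i:H\to[0,1]$ be continuous and supported in the interior of $B_i$, with $\chi_i(x_i)=1$. Write $\mathbf n_i=\mathbf n(x_i)$. Since $\langle v_i,\mathbf n_i\rangle\ge1$, we may assume that $\langle v_i,\mathbf n(x)\rangle\ge\frac12$ and $\langle\mathbf n_i,\mathbf n(x)\rangle\ge\frac12$ on $B_i$.

*The class $\mathcal P$.* By compactness, there is $\varepsilon>0$ such that each function
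$$
\ell_i(x)=c_i\big(\langle v_i,x-x_i\rangle+\varepsilon\big),\qquad c_i>0,
$$
is negative on $C\cup\{x_j:j>i\}$. Choose $c_K,\dots,c_1$ in this order, so that $\ell_i(x_i)$ exceeds $\delta(x_i)$ and every $\ell_j(x_i)$ with $j>i$.

The convex Lipschitz function $f=\max\{\delta,\ell_1,\dots,\ell_K\}$ vanishes on $C$ and dominates $\delta$. Taking the balls small enough, we have $f=\ell_i$ on $B_i$. Define
$$
\lambda(x)=1+\sum_i\chi_i(x)\left(\frac{\langle v_i,\mathbf n_i\rangle}{c_i\langle v_i,\mathbf n(x)\rangle}-1\right),\qquad h(x;d)=\lambda(x)f'(x;d).
$$
The function $\lambda$ is continuous, lies between two positive constants, and equals $1$ on $C$. Since $f'$ is a monotone bifunction, $h$ is pseudomonotone. Its solution set is $\operatorname{argmin}f=C$, which is weakly sharp with modulus $1$. Also $h(x_i;d)=\langle v_i,d\rangle$.

Convexity gives $-f'(x;Px-x)\ge f(x)\ge\delta(x)$, which proves (2.3) outside the balls. On $B_i$, the quantity $-h(x;Px-x)$ is a convex combination of $-f'(x;Px-x)$ and $\langle v_i,\mathbf n_i\rangle\delta(x)$. So (2.3) holds there too.

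Finally, fix $y$ and $\eta$. The map $\theta\mapsto x(\theta)=(I+\theta\partial f)^{-1}y$ is continuous on $(0,\infty)$. The intermediate value theorem gives $\theta$ with $\theta=\eta\lambda(x(\theta))$, and then $x(\theta)\in Q_\eta(y)$.

*The class $\mathcal L$.* Put $g_i=v_i-\mathbf n_i$ and
$$
G(x)=\sum_i\chi_i(x)\left(g_i+\frac{(-\langle g_i,\mathbf n(x)\rangle)_+}{\langle\mathbf n_i,\mathbf n(x)\rangle}\,\mathbf n_i\right),\qquad h(x;d)=\delta'(x;d)+\langle G(x),d\rangle.
$$
Then $G=0$ on $C$, $G(x_i)=g_i$, and $\langle G(x),\mathbf n(x)\rangle\ge0$ outside $C$. These properties give (2.3), $X^*=C$, weak sharpness with modulus $1$, and $h(x_i;d)=\langle v_i,d\rangle$.

The map $G$ is continuous and bounded, with range in a finite-dimensional subspace. By Brouwer's theorem, $w\mapsto G((I+\eta\partial\delta)^{-1}(y-\eta w))$ has a fixed point $w$. The point $(I+\eta\partial\delta)^{-1}(y-\eta w)$ belongs to $Q_\eta(y)$. □

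Let $K_{\mathcal F}(\rho)$ be the least $K\ge1$ for which a deterministic $K$-step method solves $\mathcal F$ at radius $\rho$, in the sense of Definition 2.2.

**Theorem 5.2.** *Let $H$ be infinite-dimensional. For every $\rho>0$ and $\mathcal F\in\{\mathcal L,\mathcal P,\mathcal M\}$,*
$$
K_{\mathcal F}(\rho)=\min\{K:\ R_K^{\mathcal F}\ge\rho\}.
$$
*In particular, $K_{\mathcal L}(\rho)=\lceil\rho\rceil$ and, as $\rho\to\infty$,*
$$
K_{\mathcal P}(\rho)=\frac\rho{\sqrt2}+\frac18\ln\rho+O(1),\qquad K_{\mathcal M}(\rho)=\frac\rho2+\frac7{24}\ln\rho+O(1).
$$

*Proof.* The exact formula follows from Theorems 4.1, 4.2 and 5.1. By Lemma 3.2(c),
$$
R_j-R_{j-1}=\beta-\frac b{R_j}+O(R_j^{-3/2}),
$$
where $(\beta,b)=(\sqrt2,\frac14)$ for $\mathcal P$ and $(\beta,b)=(2,\frac76)$ for $\mathcal M$. Since $R_j\ge j$, summation gives $R_j=\beta j+O(\ln j)$. Thus $1/R_j=1/(\beta j)+O(j^{-2}\ln j)$. Summing again gives
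$$R_K=\beta K-\frac b\beta\ln K+O(1).$$
Inverting this relation yields $K_{\mathcal F}(\rho)=\rho/\beta+(b/\beta^2)\ln\rho+O(1)$. □

**Remark 5.1.** By Remark 2.1 and the last assertion of Theorem 5.1, $K_{\mathcal M}(\rho)$ is also the exact count for the monotone weakly sharp problems of [16, Theorem 4.2], with step sizes at most $\gamma$. The upper bounds hold in every Hilbert space. The lower bounds make no claim about randomized methods or about dimensions below $2K+2$.

We close with a numerical comparison.

**Example 5.1.** Rounded to two decimals, the first critical radii are as follows.

| Class | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|
| $\mathcal L$ | 1 | 2 | 3 |
| $\mathcal P$ | 1 | 2.28 | 3.62 |
| $\mathcal M$ | 1 | 2.57 | 4.31 |

Take $\rho=4.2$. The quadratic estimate of [16] guarantees termination within 19 steps for monotone problems. Since $R_4\ge R_3+1$, Theorem 5.2 shows that the optimal counts are 3 for monotone problems, 4 for pseudomonotone problems, and 5 without monotonicity.
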